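# WHY CAN ONE RANKING IMITATE MANY? A PROOF BY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluators who share a ranking and differ only in decisiveness can produce the same joint answers as evaluators who disagree. Why does a single scalar allow this? Anonymous (2026) proved that, under logistic responses, the equivalence holds on a whole neighbourhood of laws for any finite library of linked comparisons. That proof compares the ranks of two matrices encoding the affine identities among response probabilities. We give a direct proof by polynomial interpolation in one variable. Multiplying utilities by a constant raises the response law to a power, up to normalization. The law of any population is a polynomial in the law of one generic evaluator, and is therefore a signed mixture of rescaled copies of that evaluator. The full theorem follows, with the same generic directions, the same number of support points, and one mixing law for all bundles.

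## 1 INTRODUCTION

Preference data often contain several answers from each evaluator. One might hope that their joint distribution reveals whether evaluators rank the items differently. The main theorem of Anonymous (2026, Theorem 3.1), called *Temperature Camouflage* there, limits this hope. For any fixed finite protocol, mixtures of positive multiples of one utility vector fill an open set of the laws available to arbitrary populations. How can one parameter reach every direction that a whole utility vector can reach?

The original proof answers by studying linear constraints. It encodes the affine identities of the full model in one matrix and those of the one-parameter model in another, and shows that the ranks agree generically. We write down the required linear combination instead.

Our first observation is that the library can be treated as one long questionnaire, since each bundle's law is a marginal of the questionnaire's law. Let $p$ be the answer law of an evaluator with a generic utility vector $s$. The number $p(y)$ determines how often each item wins in the answer pattern $y$. Those counts determine the probability of $y$ under every population. Any population law $P_Q$ is thus a function of $p$, and a function on finitely many numbers is a polynomial.

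Our second observation is that the monomials of this polynomial are already in the model. The power $p^a$ is proportional to the law $P_{as}$ of an evaluator with utilities $as$. Hence

$$
P_Q=\sum_{a=1}^{n}c_a\,p^a=\sum_{a=1}^{n}\lambda_a P_{as}
$$

for some real coefficients. Taking marginals and selecting a basis finishes the proof.

Section 3 states the theorem and its consequence for testing. Section 4 shows what remains at a nongeneric direction. The complete proof of the theorem is Appendix A.1, and it uses only Lagrange interpolation and coordinates in a basis.

## 2 SETUP AND WIN COUNTS

There are $N\ge2$ items. An evaluator with utilities $v$, shown the pair $(i,j)$, picks $i$ with probability $e^{v_i}/(e^{v_i}+e^{v_j})$. Coded as $\pm1$, this answer has mean $\tanh\{(v_i-v_j)/2\}$. Answers on different occasions are independent given $v$. Only utility differences matter, so we work in $\mathbb U=\{v\in\mathbb R^N:\sum_i v_i=0\}$. A *population* is any probability law $Q$ on $\mathbb U$.

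A *bundle* $B$ is a finite list of pairs put to one evaluator, with answer vector $D_B$. Repeats and cycles are allowed. A *library* $\mathfrak B$ is a finite nonempty collection of bundles. Let $\Psi(v)$ stack the probabilities of all answer patterns of all bundles, and put

$$
\Psi(Q)=\int\Psi(v)\,dQ(v),\qquad
\mathcal A=\operatorname{aff}\{\Psi(v):v\in\mathbb U\},\qquad
d=\dim\mathcal A .
$$

The set $\mathcal A$ is the common-law affine space. In a sample, evaluators are drawn independently and each answers one bundle.

For a permutation $\pi$, let $\mathcal C_\pi=\{v:v_{\pi(1)}\ge\dots\ge v_{\pi(N)}\}$. The reversal fraction of $Q$ is $\rho_{\rm ord}(Q)=\min_\pi Q(V\notin\mathcal C_\pi)$, and the shared-order hypothesis $H_0^{\rm ord}$ says that it is zero. Any population of the form $V=As$, with $s$ fixed and $A>0$ random, satisfies this hypothesis.

**One long bundle.** Concatenate the bundles, keeping repeats, into a list $(i_1,j_1),\dots,(i_m,j_m)$. This list is a device of the proof and need not be administered to anyone. For a pattern $y\in\{\pm1\}^m$, let $k_i(y)$ be the number of times item $i$ is picked. Multiplying the $m$ choice probabilities gives

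$$
P_v(y)=\frac{\exp\{v^\top k(y)\}}{\prod_{t=1}^m\big(e^{v_{i_t}}+e^{v_{j_t}}\big)} .
\tag{1}
$$

The denominator does not depend on $y$. Write $P_Q=\int P_v\,dQ(v)$. Taking the marginal on each bundle is a linear map that sends $P_v$ to $\Psi(v)$ and $P_Q$ to $\Psi(Q)$.

Let $n\le 2^m$ be the number of distinct *win vectors* $k(y)$. Call $s\in\mathbb U$ *separating* if its coordinates are distinct and $s^\top k$ takes $n$ different values on these vectors. In particular, a separating direction ranks the items strictly.

## 3 CAMOUFLAGE BY INTERPOLATION

A small case shows the mechanism. Ask the pair $(1,2)$ twice and take $s_1-s_2=\log2$. On the patterns $++,+-,-+,--$,

$$
p=P_s=\tfrac19(4,2,2,1),\qquad P_{-s}=\tfrac19(1,2,2,4).
$$

The polynomial $(70t-405t^2+567t^3)/8$ exchanges $1/9$ with $4/9$ and fixes $2/9$, so it carries $p$ to $P_{-s}$. Substitute $p^2=\frac{25}{81}P_{2s}$ and $p^3=\frac19P_{3s}$, and move the negative term across:

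$$
\tfrac{8}{133}P_{-s}+\tfrac{125}{133}P_{2s}
=\tfrac{70}{133}P_{s}+\tfrac{63}{133}P_{3s}
=\tfrac1{171}(104,28,28,11).
$$

About six percent of the first population reverses the ranking, while the second population is unanimous. The general statement is as follows.

**Theorem 3.1 (Exact saturation with one mixing law; Anonymous, 2026).** *Fix a finite library $\mathfrak B$. The separating directions form an open, dense, full-measure subset of $\mathbb U$. For each separating $s$ there are distinct supports $a_0,\dots,a_d\in\{1,\dots,n\}$ with the following property.*

*Choose any strictly positive weights $w_0,\dots,w_d$ summing to one. Put $G_0=\sum_r w_r\delta_{a_r}$ and $p_0=\sum_r w_r\Psi(a_rs)$. Then $p_0$ has a neighbourhood $\mathcal U$, relative to $\mathcal A$, such that each population $Q$ with $\Psi(Q)\in\mathcal U$ admits a unique probability law $G_Q$ on $\{a_0,\dots,a_d\}$ satisfying*

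$$
\mathcal L_Q(D_B)=\mathcal L_{V=As,\;A\sim G_Q}(D_B)\qquad\text{for all }B\in\mathfrak B .
\tag{2}
$$

Interpolation places every $\Psi(Q)$ in the span of $\Psi(s),\dots,\Psi(ns)$. The supports index a basis chosen from this list, and $\mathcal U$ is the set of laws whose coordinates in that basis are positive. Appendix A.1 gives the proof.

**Corollary 3.2 (Undetectable reversals).** *With $s$ and $G_0$ as above, let $F_0$ be the law of $As$ for $A\sim G_0$. There is $\rho_*>0$ such that, for every population $H$ and every $0<\rho<\rho_*$, the population $F_\rho=(1-\rho)F_0+\rho H$ has an exact match as in equation 2.*

*If $H$ gives no mass to the ordering cone of $s$, for example if $H=\delta_{-s}$, then $\rho_{\rm ord}(F_\rho)=\rho$. No level-$\alpha$ test of $H_0^{\rm ord}$ has power above $\alpha$ against $F_\rho$, at any sample size.*

This contains Corollary 3.2 of Anonymous (2026). Because one threshold serves all $H$, it also covers the centred perturbations used in the original proof of that corollary.

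**Implication and scope.** Shared items, repeats and cycles need no separate treatment, since equation 1 already includes them. The mixing law is common to all bundles because interpolation takes place before marginals are taken. As in the original theorem, the conclusion is local: far from $p_0$ the coordinates may be negative.

## 4 COLLISIONS IN A SINGLE BUNDLE

Two win vectors *collide* at $s$ when they have the same inner product with $s$. No power of $P_s$ can then distinguish them. For a single bundle, interpolation shows that this is the only loss.

**Proposition 4.1 (Dimension by counting).** *Suppose $\mathfrak B$ consists of one bundle. For any $s\in\mathbb U$, let $n_s$ be the number of distinct values of $s^\top k(y)$. Then*

$$
\dim\mathcal A=n-1,\qquad \dim\operatorname{aff}\{P_{as}:a>0\}=n_s-1 .
$$

For example, at $s=(1,1,-2)$ the inner product records only the wins of item 3. The bundle $((1,2),(1,3))$ has $(n,n_s)=(4,2)$. Repeating its second pair gives $(6,3)$. The dimension losses are $2$ and $3$, in agreement with the values obtained by Gaussian elimination in Anonymous (2026, Appendix B.1).

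**Implication and scope.** For one bundle, scale mixtures fill a relatively open set exactly when no two win vectors collide. With several bundles, marginalization can lower both dimensions, and we make no counting claim.

## 5 RELATED WORK

Theorem 3.1 is due to Anonymous (2026), whose proof is the only earlier one we know. We retain its exceptional hyperplanes and its final use of positive barycentric coordinates. Our concatenation also has precedents there. The product of bundle denominators cleared in that proof is, up to a monomial factor, the denominator in equation 1, and enlarged bundles are used there to handle query trees. Our contribution replaces the central step, the equality of the two affine spans, with a direct representation of each population law. Table 1 lists what this removes.

That paper traces its method to Haberman (2005). By its account, Haberman uses finite-support simplices and exponential Vandermonde matrices to show that logistic item models are locally unrestricted. Lagrange interpolation is equivalent to the invertibility of an ordinary Vandermonde matrix, so the arguments have a common algebraic root. Saravanan et al. (2026) prove a different impossibility result for preference data, concerning anonymous single labels.

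The ingredients used here are classical. The dependence of the likelihood on win counts alone belongs to the basic theory of paired comparisons (Bradley & Terry, 1952; Bühlmann & Huber, 1963). Cressie & Holland (1983) exploit the analogous score structure of Rasch mixtures. That rescaling logits takes a normalized power is standard in temperature scaling (see Mattei & Loureiro, 2026). Evaluation at successive powers of one point that separates monomials underlies sparse polynomial interpolation (Ben-Or & Tiwari, 1988). Signed mixtures of product laws are familiar from finite exchangeability (Jaynes, 1986; Janson et al., 2016).

## 6 IMPLICATIONS, LIMITATIONS, AND CONCLUSION

**What the proof explains.** A single generic evaluator assigns different probabilities to any two answer patterns that some population treats differently. Varying decisiveness supplies the powers of those probabilities, and the powers span all functions of them. This is why one scalar is enough.

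**Scope of the argument.** We give no numerical lower bound on $\rho_*$ for general libraries. Interpolation coefficients can be large when two cell probabilities are close. The general rank criterion, detection rates and dependence results of Anonymous (2026) are separate theorems and are not reproved here. The matrices that we avoid remain useful for the first of these.

## A PROOFS

The proofs start from equation 1 and invoke none of the cited papers.

Table 1: Proof steps compared.

| Step in Anonymous (2026) | Step here |
|---|---|
| Incidence–convolution and row-grouping matrices | Marginals of one long bundle |
| Two annihilator characterizations, by independence of multivariate and univariate exponentials (Lemma A.1) | One interpolating polynomial |
| Two dimension formulas and a rank comparison (Lemmas A.1–A.2) | Not needed |
| Exceptional hyperplanes and an interior simplex (Lemmas A.2–A.3) | Retained |
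| A transverse direction that leaves the ordering cone, for the corollary (Lemma A.4) | The vector $-s$ |

### A.1 PROOF OF EXACT SATURATION

*Proof of Theorem 3.1.* A direction fails to separate exactly when it is orthogonal to a nonzero vector of the form $\mathbf e_i-\mathbf e_j$ or $k(y)-k(y')$. There are finitely many such vectors. They lie in $\mathbb U$, because every win vector has coordinate sum $m$. The failures thus form a finite union of proper hyperplanes of $\mathbb U$, whose complement is open, dense and of full measure.

Fix a separating $s$, put $p=P_s$, and let $Q$ be any population. By equation 1, $p$ takes $n$ distinct positive values, and

$$
p(y)=p(y')\ \Longrightarrow\ k(y)=k(y')\ \Longrightarrow\ P_Q(y)=P_Q(y').
$$

So $P_Q/p$ is a function of $p$. Interpolating this function at the $n$ values of $p$ by a polynomial of degree less than $n$ gives

$$
P_Q(y)=\sum_{a=1}^n c_a\,p(y)^a\qquad\text{for all }y .
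\tag{3}
$$

By equation 1 again, $p^a$ is a constant multiple of $P_{as}$. Taking bundle marginals in equation 3 therefore puts $\Psi(Q)$ in the linear span of $\Psi(s),\dots,\Psi(ns)$.

From this list, which does not depend on $Q$, select a basis $(\Psi(a_rs))_r$ of its span. Write $\Psi(Q)=\sum_r x_r\Psi(a_rs)$. Summing over the cells of one bundle gives $\sum_r x_r=1$. This applies to every point mass $Q=\delta_v$, and the basis vectors themselves belong to $\mathcal A$. Hence

$$
\mathcal A=\Big\{\sum_r x_r\Psi(a_rs):\sum_r x_r=1\Big\}.
\tag{4}
$$

In particular, the basis has $d+1$ elements and every $\Psi(Q)$ lies in $\mathcal A$. Let $\mathcal U$ be the subset of $\mathcal A$ on which all $x_r>0$. It contains $p_0$, and it is relatively open because coordinates are continuous. If $\Psi(Q)\in\mathcal U$, then $G_Q=\sum_r x_r\delta_{a_r}$ is a probability law, and the identity $\Psi(Q)=\sum_r x_r\Psi(a_rs)$ is equation 2. Uniqueness of coordinates gives uniqueness of $G_Q$. □

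### A.2 UNDETECTABLE REVERSALS

*Proof of Corollary 3.2.* Choose $0<\rho_*\le1/2$ so that $\mathcal U$ contains every point of $\mathcal A$ within sup-norm distance $\rho_*$ of $p_0$. For $0<\rho<\rho_*$ we have $\Psi(F_\rho)\in\mathcal A$ and

$$
\|\Psi(F_\rho)-p_0\|_\infty=\rho\,\|\Psi(H)-p_0\|_\infty\le\rho .
$$

Theorem 3.1 therefore supplies the match.

Since $s$ has distinct coordinates, its positive multiples lie in exactly one ordering cone. If $H$ gives that cone no mass, then $F_\rho$ has mass $\rho$ outside it. Outside any other cone it has mass at least $1-\rho>\rho$. Thus $\rho_{\rm ord}(F_\rho)=\rho$.

The matching population belongs to $H_0^{\rm ord}$. It agrees with $F_\rho$ on every bundle, and evaluators are independent, so the two samples have the same law. A level-$\alpha$ test rejects with probability at most $\alpha$ under both. □

### A.3 SINGLE-BUNDLE DIMENSIONS

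*Proof of Proposition 4.1.* The functions of $y$ that are constant on the level sets of $P_s$ form a vector space of dimension $n_s$. Each $P_{as}$ belongs to this space. The interpolation leading to equation 3 applies to any of its members, so $P_s,\dots,P_{n_ss}$ span it. Probability vectors lie on a hyperplane that misses the origin, and so $\operatorname{aff}\{P_{as}:a>0\}$ has dimension $n_s-1$. For one bundle, $\Psi(v)=P_v$. Taking $s$ separating, equation 4 identifies this affine hull with $\mathcal A$, and $n_s=n$. □
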